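# Larger Achievable Regions for Covert Communication and Key Generation Over Quantum State-Dependent Channels via a Quantum Auxiliary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-dimensional quantum channel whose state is purified by a system that the transmitter holds non-causally. The transmitter sends a message and generates a secret key without being detected by a warden, and the message may also be required to be secret. ZivariFard, Chou, and Wang gave achievable regions for these two problems in terms of a classical auxiliary variable. We prove one-shot bounds and single-letter regions with an additional quantum auxiliary, using no pre-shared key or entanglement. A trivial quantum auxiliary gives back the earlier regions, read with strict inequalities. The improvement is unbounded: for every $L$ and $r$ there is a channel on which the earlier regions, applied to blocks of up to $L$ uses, contain only the origin, while ours contain every rate pair of sum at most $r$. Our regions are the capacity regions of a random swap channel, for which no finite block length makes the earlier regions tight. For a secret message, our region is also optimal for degradable isometric channels with a mixed innocent state that deliver a sufficiently entangled state to the receiver. The capacity regions of a general channel are not determined here.

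## I. Introduction

A transmission is covert if a warden cannot tell it apart from silence. Over a typical memoryless classical channel, this allows only $O(\sqrt n)$ bits in $n$ uses [2]–[4]. Channel state information (CSI) at the transmitter can lift this limit and make positive rates possible [5], [6].

The square-root law extends to classical-quantum channels [7]. ZivariFard, Chou, and Wang [1] obtained positive rates over a quantum channel $\mathcal N_{AS\to BE}$ whose state $S$ is entangled with the transmitter. Their main result is the following region of message rates $R$ and key rates $R_K$, where $U$ is a classical auxiliary:

$$
R\le I(U;B)-I(U;S),\qquad R_K\le I(U;B)-I(U;E),\qquad R+R_K\le I(U;B). \tag{1}
$$

Later work treats multiple-access channels [8] and channels without state [9]. We know of no single-letter region larger than (1) for the model of [1].

In this paper, we add a quantum auxiliary $V$. Each bound in (1) gains the coherent information $I(V\rangle BU)$, and the first bound loses $[I(V\rangle SU)]^+$ (Theorems 1 and 2). The same holds when the message must be secret (Theorems 6 and 7). This has four consequences.

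- For every $L$, there are channels on which our region contains arbitrarily large rates, while (1) on blocks of up to $L$ uses gives only $(0,0)$ (Theorem 3).
- For every channel, the covert capacity lies between two suprema of $I(V;B)-I(V;S)$ that differ only by the constraint $H(V|S)\le0$. The larger one is the covert capacity with unlimited pre-shared entanglement (Theorem 4).
- We find both capacity regions of a channel that randomly swaps its input with its state (Theorem 5 and Corollary 1). For qubits and swap probability $1/2$, the covert capacity is one bit, whereas (1) gives at most half a bit.
- For a secret message, we find the capacity region of degradable isometric channels whose state reaches the receiver, assuming a mixed innocent state and enough entanglement in the CSI (Theorem 8). The optimality results of [1] concern classical channels only.

We keep the three-index codebook and the Uhlmann encoder of [1], which build on [12], [14]. What changes is the codeword. It is obtained by projecting the whole block $V^n$ on a vector of random signs. Random superpositions of this kind are familiar from quantum channel coding [15], [16], and the entropies left by a suitable block measurement of a third system were found in [17]. We control the resulting Rényi divergences with a noncommutative Khintchine inequality [18], proved by the exchangeable-pair method of [19].

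Several related results have no covertness constraint. The closest is due to Dupuis, who showed that $\sup[I(V;B)-I(V;S)]$ is the entanglement-assisted capacity [10] and studied limited assistance [11]. For constant $U$, our message rate is the one suggested by combining his protocols with dense coding, and our Lemma 4 is his converse argument. The single-letter secrecy rates of [12], [13] use classical auxiliaries. The sum $I(U;B)+I(V\rangle BU)$ appears in trade-off coding without state [20], [21]. Swap gates are used to distribute entanglement from a channel's environment in [22]. An effect analogous to Theorem 3 is known for the quantum capacity [23].

*Notation:* All systems are finite-dimensional. We write $\pi_X$ for the maximally mixed state, $\Phi$ for a maximally entangled state, $[x]^+\triangleq\max\{x,0\}$, and $I(V\rangle X)\triangleq-H(V|X)$. Entropies and $\log$ are in bits, while $\mathbb D(\rho\|\sigma)\triangleq\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$ is in nats. The fidelity is $F(\rho,\sigma)\triangleq\|\sqrt\rho\sqrt\sigma\|_1$ and the purified distance is $P\triangleq\sqrt{1-F^2}$. For a state $\rho$ supported in the support of $\sigma\ge0$, let

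$$
Q_s(\rho\|\sigma)\triangleq\operatorname{Tr}\Big(\sigma^{\frac{1-s}{2s}}\rho\,\sigma^{\frac{1-s}{2s}}\Big)^s,\qquad D_s\triangleq\frac{\log Q_s}{s-1}.
$$

The divergence $D_s$ is additive on tensor products and tends to $\mathbb D/\ln2$ as $s\to1$. We use the standard inequalities [24], [26]

$$
F^2\ge e^{-\mathbb D},\qquad \|\rho-\sigma\|_1\le\min\{2P,\sqrt{2\mathbb D}\},\qquad \big|\sqrt{\operatorname{Tr}\Pi\rho}-\sqrt{\operatorname{Tr}\Pi\sigma}\big|\le P\quad(0\le\Pi\le\mathbb I). \tag{2}
$$

We also use the Alicki–Fannes–Winter (AFW) inequality [25]: if $\frac12\|\rho_{XY}-\sigma_{XY}\|_1\le\epsilon\le1$, then the two values of $H(X|Y)$ differ by at most $2\epsilon\log|X|+(1+\epsilon)h_2(\frac{\epsilon}{1+\epsilon})$, where $h_2$ is the binary entropy.

## II. Problem Statement

### A. One-Shot Regime

The model is that of [1]. It consists of a channel $\mathcal N_{AS\to BE}$, a pure state $\rho_{\bar SS}$, and an innocent input $\phi_0$. The transmitter holds $\bar S$, the receiver gets $B$, and the warden gets $E$. A silent transmitter leaves the warden with $\rho_0\triangleq\operatorname{Tr}_B\mathcal N(\phi_0\otimes\rho_S)$.

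**Definition 1.** A $(2^R,2^{R_K},1)$ code has a message set $\mathcal M$ of size $\lfloor2^R\rfloor$ and a key set $\mathcal K$ of size $\lfloor2^{R_K}\rfloor$. For each message, an encoding channel maps $\bar S$ to the input $A$ and a classical key $K$. A measurement on $B$ produces $(\hat M,\hat K)$.

The message $M$ is uniform, and $\hat\rho$ denotes the state produced by the code. Let $P_e\triangleq\mathbb P\{(\hat M,\hat K)\ne(M,K)\}$ and

$$
\begin{aligned}
\delta_{\rm CC}&\triangleq\max\big\{\|\hat\rho_{KE}-\pi_K\otimes\rho_0\|_1,\ \|\hat\rho_{MK}-\pi_M\otimes\pi_K\|_1\big\},\\
\delta_{\rm CSC}&\triangleq\|\hat\rho_{MKE}-\pi_M\otimes\pi_K\otimes\rho_0\|_1 .
\end{aligned}
$$

The second term of $\delta_{\rm CC}$ prevents the message from being counted again as key. This requirement is implicit in [1]. Including it only strengthens our achievability results.

**Definition 2.** A state $\rho_{UVAS}=\sum_up(u)|u\rangle\langle u|\otimes\rho_{VAS|u}$, with $V$ a quantum system, is *admissible* if its marginal on $S$ is $\operatorname{Tr}_{\bar S}\rho_{\bar SS}$ and $\rho_{UVBE}\triangleq\mathcal N(\rho_{UVAS})$ satisfies $\rho_E=\rho_0$.

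The system $V$ serves only to describe the code. It is not a shared resource.

### B. Asymptotic Regime

A pair $(R,R_K)$ of nonnegative rates is achievable if there are $(2^{nR},2^{nR_K},1)$ codes for $(\mathcal N^{\otimes n},\rho_{\bar SS}^{\otimes n},\phi_0^{\otimes n})$ with $P_e\to0$ and $\delta_{\rm CC}\to0$. The closure of the set of achievable pairs is $\mathcal C_{\text{CC-CSK}}$, and its largest message rate is the covert capacity $C_{\rm CC}$. Using $\delta_{\rm CSC}$ instead defines $\mathcal C_{\text{CSC-CSK}}$ and $C_{\rm CSC}$. Since $\delta_{\rm CC}\le\delta_{\rm CSC}$, we have $\mathcal C_{\text{CSC-CSK}}\subseteq\mathcal C_{\text{CC-CSK}}$.

For comparison, let $\mathcal R^{\rm cl}_L$ be the set of nonnegative pairs for which $(LR,LR_K)$ satisfies (1) for some admissible state $\rho_{UA^LS^L}$ of $\mathcal N^{\otimes L}$. Thus $\mathcal R_1^{\rm cl}$ is the region of [1, Theorem 2], and it contains the region of [1, Theorem 6].

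## III. Covert Communication and Covert Secret Key Generation

We begin with a one-shot bound, derive the asymptotic region from it, and then turn to converses.

### A. One-Shot Results

For an admissible state and $X\in\{S,B,E\}$, define

$$
I_s(X)\triangleq D_s(\rho_{UX}\|\rho_U\otimes\rho_X),\qquad G_s(X)\triangleq D_s(\rho_{UVX}\|\rho_U\otimes\mathbb I_V\otimes\rho_X).
$$

For $\alpha\in(0,\frac12]$, let

$$
\Delta_B(r)\triangleq2^{\alpha(r-G_{1-\alpha}(B))},\qquad
\Delta_X(r)\triangleq\frac{2^{-\alpha r}}{\alpha}\Big(2^{\alpha I_{1+\alpha}(X)}+2^{\alpha G_{1+\alpha}(X)}\Big),\quad X\in\{S,E\}.
$$

**Theorem 1.** *Let $\rho_{UVAS}$ be admissible, let $\alpha\in(0,\frac12]$, and let $2^R,2^{R_K},2^{R_J}$ be positive integers. There is a $(2^R,2^{R_K},1)$ code with*

$$
P_e\le4\Delta_S(R_J+R_K)+4\Delta_B(R_J+R_K+R), \tag{3}
$$

$$
\delta_{\rm CC}^2\le12\Delta_S(R_J+R_K)+12\Delta_E(R_J+R). \tag{4}
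$$

*Proof.* For each $u$, fix an orthonormal eigenbasis $\{|v_{u,i}\rangle\}$ of $\rho_{V|u}$. For $z\in\{\pm1\}^{|V|}$, set

$$
|\psi_{u,z}\rangle\triangleq\sum_iz_i|v_{u,i}\rangle,\qquad \rho_{AS|u,z}\triangleq\langle\psi_{u,z}|\rho_{VAS|u}|\psi_{u,z}\rangle .
$$

The vector $\psi_{u,z}$ is not normalized. Since $\rho_{V|u}$ is diagonal in this basis, $\rho_{AS|u,z}$ has trace one.

Let $Z$ be uniform and independent of $U$, and put $W\triangleq(U,Z)$. As $\mathbb E_Z|\psi_{u,Z}\rangle\langle\psi_{u,Z}|=\mathbb I_V$, the states $\rho_{AS|w}$ average exactly to $\rho_{AS}$. The constraints on $\rho_S$ and $\rho_E$ are therefore preserved. The channel does not act on $V$, so $\rho_{X|u,z}=\langle\psi_{u,z}|\rho_{VX|u}|\psi_{u,z}\rangle$ for $X\in\{S,B,E\}$.

We need three lemmas, of which the last two are known.

**Lemma 1.** *For $X\in\{S,B,E\}$ and $\alpha\in(0,\frac12]$,*

$$
Q_{1-\alpha}(\rho_{WX}\|\rho_W\otimes\rho_X)\le2^{-\alpha G_{1-\alpha}(X)}, \tag{5}
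$$

$$
Q_{1+\alpha}(\rho_{WX}\|\rho_W\otimes\rho_X)\le2^\alpha\Big(2^{\alpha I_{1+\alpha}(X)}+2^{\alpha G_{1+\alpha}(X)}\Big). \tag{6}
$$

The proof is in Appendix A.

**Lemma 2** ([27, Proposition 3.1]). *Let $\rho_{WX}$ be classical-quantum, let $W_1,\dots,W_N$ be independent copies of $W$, and let $\alpha\in(0,\frac12]$. Then*

$$
\mathbb E\,\mathbb D\Big(\frac1N\sum_i\rho_{X|W_i}\Big\|\rho_X\Big)\le\frac{\alpha^\alpha(1-\alpha)^{1-\alpha}}{\alpha}N^{-\alpha}Q_{1+\alpha}(\rho_{WX}\|\rho_W\otimes\rho_X).
$$

Because $(2\alpha)^\alpha\le1$, inequality (6) bounds the right-hand side by $\Delta_X(\log N)$ for our ensemble and $X\in\{S,E\}$.

**Lemma 3** ([28]). *In the setting of Lemma 2, there is a measurement, depending on $W_1,\dots,W_N$, that identifies a uniform index $i$ from $\rho_{X|W_i}$ with expected error probability at most $N^\alpha Q_{1-\alpha}(\rho_{WX}\|\rho_W\otimes\rho_X)$.*

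Indeed, the random-coding bound of [28] is $\frac12(\operatorname{Tr}[\rho+\sigma]-\|\rho-\sigma\|_1)$ with $\rho=\rho_{WX}$ and $\sigma=(N-1)\rho_W\otimes\rho_X$. This is at most $\operatorname{Tr}\rho^{1-\alpha}\sigma^\alpha$ by [29], and the Araki–Lieb–Thirring inequality gives the stated form.

*Codebook Generation:* Let $\mathcal J$ be a set of size $2^{R_J}$. Draw independent copies $W(j,k,m)$ of $W$, indexed by $\mathcal J\times\mathcal K\times\mathcal M$.

*Encoding:* Fix a codebook. Let $|\rho_{A'AS|w}\rangle$ purify $\rho_{AS|w}$, with $|A'|\ge|\bar S|$. The vector

$$
|\tau_m\rangle\triangleq2^{-(R_J+R_K)/2}\sum_{j,k}|j\rangle_J|k\rangle_K|\rho_{A'AS|w(j,k,m)}\rangle
$$

purifies $\tau_{S|m}\triangleq2^{-(R_J+R_K)}\sum_{j,k}\rho_{S|w(j,k,m)}$. By Uhlmann's theorem, some isometry $\bar S\to JKA'A$ takes $\rho_{\bar SS}$ to a state whose fidelity with $|\tau_m\rangle$ is $F(\tau_{S|m},\rho_S)$. To send $m$, the encoder applies this isometry, measures $J$ and $K$, keeps $K$ as the key, and transmits $A$.

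We compare the resulting state $\hat\rho_{MJKAS}$ with the ideal state

$$
\tilde\rho_{MJKAS}\triangleq2^{-(R+R_J+R_K)}\sum_{m,j,k}|m,j,k\rangle\langle m,j,k|\otimes\rho_{AS|w(j,k,m)}.
$$

Let $d_S\triangleq2^{-R}\sum_m\mathbb D(\tau_{S|m}\|\rho_S)$. Monotonicity of the fidelity, (2), and convexity of the exponential give

$$
F(\hat\rho,\tilde\rho)\ge2^{-R}\sum_mF(\tau_{S|m},\rho_S)\ge e^{-d_S/2}.
$$

Together with Lemma 2, this yields

$$
P^2(\hat\rho,\tilde\rho)\le d_S,\qquad \mathbb E\,d_S\le\Delta_S(R_J+R_K). \tag{7}
$$

*Decoding and Error Analysis:* The receiver applies the measurement of Lemma 3 to estimate $(j,k,m)$. Let $\tilde P_e$ be its error probability on $\mathcal N(\tilde\rho)$. By (5), $\mathbb E\tilde P_e\le\Delta_B(R_J+R_K+R)$. By (2) and (7), $\sqrt{P_e}\le\sqrt{\tilde P_e}+\sqrt{d_S}$. Hence

$$
\mathbb EP_e\le a\triangleq2\Delta_S(R_J+R_K)+2\Delta_B(R_J+R_K+R).
$$

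*Covertness and Security Analysis:* Define

$$
d_E\triangleq\mathbb D(\tilde\rho_{KE}\|\pi_K\otimes\rho_0)=2^{-R_K}\sum_k\mathbb D\Big(2^{-(R_J+R)}\sum_{j,m}\rho_{E|w(j,k,m)}\Big\|\rho_0\Big).
$$

Since $\rho_E=\rho_0$, Lemma 2 gives $\mathbb E\,d_E\le\Delta_E(R_J+R)$. Moreover, $\tilde\rho_{MK}$ is uniform. The triangle inequality, (2), and (7) then give $\delta_{\rm CC}\le2\sqrt{d_S}+\sqrt{2d_E}$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\,\delta_{\rm CC}^2\le b\triangleq6\Delta_S(R_J+R_K)+6\Delta_E(R_J+R).
$$

Some codebook therefore has $P_e/a+\delta_{\rm CC}^2/b\le2$, and it satisfies (3) and (4). ∎

**Special Case 1** (Comparing with [1, Theorem 1]). For trivial $V$ we have $G_s=I_s$, and the three exponents are those of [1]. The factors that count distinct eigenvalues are absent, owing to [27] and [28]. The term $\Delta_S$ in (4) has no counterpart in [1], where covertness is evaluated on the ideal state $\tilde\rho$. It imposes no additional rate constraint.

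### B. Asymptotic Results

**Theorem 2.** *Let $\mathcal R_{\text{CC-CSK}}$ be the closure of the set consisting of the origin and all nonnegative pairs that satisfy*

$$
\begin{aligned}
R&<I(U;B)-I(U;S)+I(V\rangle BU)-[I(V\rangle SU)]^+,\\
R_K&<I(U;B)-I(U;E)+I(V\rangle BU),\\
R+R_K&<I(U;B)+I(V\rangle BU)
\end{aligned} \tag{8}
$$

*for some admissible $\rho_{UVAS}$. Then $\mathcal R_{\text{CC-CSK}}\subseteq\mathcal C_{\text{CC-CSK}}$. At any pair satisfying (8), $P_e$ and $\delta_{\rm CC}$ can be made exponentially small in $n$.*

*Proof.* Silence achieves the origin. If $I(V\rangle BU)<0$, discarding $V$ increases all three bounds, so we may assume $I(V\rangle BU)\ge0$. Weak monotonicity, $H(V|BU)+H(V|EU)\ge0$, then gives $I(V\rangle EU)\le0$.

As $s\to1$, we have $I_s(X)\to I(U;X)$ and

$$
G_s(X)\to H(X)-H(VX|U)=I(U;X)+I(V\rangle XU).
$$

Apply Theorem 1 to $\mathcal N^{\otimes n}$ and $\rho_{UVAS}^{\otimes n}$. Rounding changes the size of each index set by a factor of at most two. By additivity, (3) and (4) decay exponentially for a sufficiently small fixed $\alpha$, provided that

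$$
\begin{aligned}
R_J+R_K&>I(U;S)+[I(V\rangle SU)]^+,\\
R_J+R&>I(U;E),\\
R_J+R_K+R&<I(U;B)+I(V\rangle BU).
\end{aligned} \tag{9}
$$

Take $R_J=I(U;B)+I(V\rangle BU)-R-R_K-\gamma$. By (8), this is positive and satisfies (9) for small $\gamma>0$. ∎

In this proof the sign vector has $|V|^n$ entries. The codeword $W$ is thus a classical auxiliary for the whole block, and Lemma 1 bounds its performance by single-letter quantities.

**Special Case 2** (Comparing with [1, Theorem 2]). For trivial $V$, (8) is (1) with strict inequalities, which is what the proof in [1] yields. Strictness cannot be dropped in general; Appendix B gives a channel with $I(U;B)=I(U;E)>I(U;S)$ and zero covert capacity. If $B$ is classical, then $I(V\rangle BU)\le0$ and $V$ brings no gain.

For a quantum receiver the gain is unbounded, even against the non-strict, multi-letter form of (1).

**Theorem 3.** *For every integer $L\ge1$ and every $r>0$, there is a channel with $\mathcal R^{\rm cl}_\ell=\{(0,0)\}$ for all $\ell\le L$, for which $\mathcal R_{\text{CC-CSK}}$ contains every nonnegative pair with $R+R_K\le r$.*

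The proof is in Appendix C.

### C. Optimal Quantum Results

Taking suprema over admissible states with constant $U$, define

$$
C^*\triangleq\sup\,[I(V;B)-I(V;S)],\qquad C^-\triangleq\sup_{H(V|S)\le0}[I(V;B)-I(V;S)].
$$

**Theorem 4.** *For every channel, $C^-\le C_{\rm CC}\le C^*$. If the transmitter and the receiver may also share an arbitrary entangled state, independent of the CSI and the message and inaccessible to the warden, then the covert capacity equals $C^*$.*

*Proof.* Let $U$ be constant and $H(V|S)\le0$. The first bound in (8) is then $I(V\rangle B)-I(V\rangle S)=I(V;B)-I(V;S)$. The other two equal $I(V\rangle B)$, which is no smaller. Hence $C^-\le C_{\rm CC}$.

Now allow shared entanglement, and fix any admissible $\rho_{VAS}$. Use one maximally entangled pair of local dimension $|V|$ per channel use. Regard the receiver's half $S_0$ as a part of the state that the channel delivers unchanged. For this enlarged channel, $\rho_{VAS}\otimes\Phi_{V_0S_0}$ is admissible with auxiliary $VV_0$. The difference of mutual informations is unchanged, and

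$$
H(VV_0|SS_0)=H(V|S)-\log|V|\le0.
$$

The first part therefore achieves $C^*$. The converse, with or without shared entanglement, is in Appendix D. ∎

We next consider the *random swap channel*. Let $d\ge2$ and $0<p<1$. The state is $S=TS'$, with $\rho_S=\operatorname{diag}(1-p,p)_T\otimes\pi_{S'}$ and $|S'|=|A|=d$. The channel measures $T$. It outputs $(B,E)=(A,S')$ if $T=0$, and $(B,E)=(S',A)$ if $T=1$. The receiver is not told $T$. This is a memory with defects, as in [10], whose defective cells are entangled with the transmitter.

**Theorem 5.** *For the random swap channel with any innocent state,*

$$
\mathcal C_{\text{CC-CSK}}=\mathcal R_{\text{CC-CSK}}=\{R,R_K\ge0:\ R\le2(1-p)\log d,\ \ R+R_K\le\log d\}.
$$

*Every pair in $\mathcal R_L^{\rm cl}$ satisfies*

$$
R\le\frac{\mathbb E\min\{2N,L\}}{L}\log d<C_{\rm CC},\qquad N\sim\mathrm{Binomial}(L,1-p). \tag{10}
$$

For $L=1$ the bound in (10) is $(1-p)\log d$. When $p\ge\frac12$, this is half of the capacity.

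*Proof.* For achievability, take $U$ constant and

$$
\rho_{VAS}=(1-p)|0\rangle\langle0|_T\otimes\Phi_{VA}\otimes\pi_{S'}+p\,|1\rangle\langle1|_T\otimes\Phi_{VS'}\otimes(\phi_0)_A .
$$

The marginal on $S$ is correct, and $\rho_E=(1-p)\pi+p\phi_0=\rho_0$. Also $\rho_{VB}=\Phi$, so $I(V\rangle B)=\log d$, while $I(V\rangle S)=(2p-1)\log d$. Substituting in (8) gives the stated region.

For the upper bounds, consider an admissible state of $\mathcal N^{\otimes L}$ with auxiliary $V$. Measure $T^L$, and let $\mathcal I$ be the set of positions where the outcome is $0$. Then

$$
\begin{aligned}
I(V;B^L)-I(V;S^L)
&\overset{(a)}\le I(V;B^L|T^L)-I(V;S'^L|T^L)\\
&\overset{(b)}\le\sum_{t^L}\mathbb P(t^L)\,I(V;A_{\mathcal I}\,|\,S'_{\mathcal I^c},T^L=t^L),
\end{aligned}
$$

where

- (a) follows by adding $T^L$ to $B^L$, applying data processing to $S^L$, and cancelling $I(V;T^L)$;
- (b) follows since $B^L=A_{\mathcal I}S'_{\mathcal I^c}$ given $t^L$, and by discarding $S'_{\mathcal I}$ in the subtracted term.

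Each conditional mutual information is at most $2|\mathcal I|\log d$. For $L=1$ this gives $C^*\le2(1-p)\log d$, which bounds $R$ by Theorem 4.

For the sum rate, $\delta_{\rm CC}\to0$ implies $H(MK)=n(R+R_K)-o(n)$. Fano's inequality and the Holevo bound give $H(MK)\le n\log d+o(n)$.

Finally, if the auxiliary is classical, each conditional mutual information above is also at most $L\log d$. This proves the first inequality in (10). The second is strict because both $N=0$ and $N=L$ have positive probability, so that $\mathbb E\min\{2N,L\}<\min\{2\mathbb EN,L\}$. ∎

## IV. Covert Secure Communication and Covert Secret Key Generation

### A. One-Shot Results

**Theorem 6.** *Under the assumptions of Theorem 1, there is a code that satisfies (3) and*

$$
\delta_{\rm CSC}^2\le12\Delta_S(R_J+R_K)+12\Delta_E(R_J).
$$

*Proof.* Use the construction of Theorem 1, with $d_E$ replaced by $\mathbb D(\tilde\rho_{MKE}\|\pi_M\otimes\pi_K\otimes\rho_0)$. This is the average over $(m,k)$ of $\mathbb D(2^{-R_J}\sum_j\rho_{E|w(j,k,m)}\|\rho_0)$. By Lemma 2, its mean is at most $\Delta_E(R_J)$. The remaining steps are unchanged. ∎

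### B. Asymptotic Results

**Theorem 7.** *Let $\mathcal R_{\text{CSC-CSK}}$ be the closure of the set consisting of the origin and all nonnegative pairs that satisfy*

$$
\begin{aligned}
R&<I(U;B)-I(U;S)+I(V\rangle BU)-[I(V\rangle SU)]^+,\\
R+R_K&<I(U;B)-I(U;E)+I(V\rangle BU)
\end{aligned} \tag{11}
$$

*for some admissible $\rho_{UVAS}$. Then $\mathcal R_{\text{CSC-CSK}}\subseteq\mathcal C_{\text{CSC-CSK}}$.*

*Proof.* Repeat the proof of Theorem 2 using Theorem 6. The second condition in (9) becomes $R_J>I(U;E)$. By (11), the same choice of $R_J$ satisfies it. ∎

For trivial $V$, this is [1, Theorem 6] with strict inequalities.

**Corollary 1.** *Theorems 3, 4, and 5 remain true with CC replaced by CSC.*

*Proof.* Every state used for achievability in those theorems has $I(U;E)=0$, in which case (8) and (11) coincide. The converses carry over because $\delta_{\rm CC}\le\delta_{\rm CSC}$. ∎

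### C. Optimal Quantum Results

The following is a quantum counterpart of [1, Theorem 7], in which the receiver has the CSI. Let $S=TS'$ and $\rho_S=\sum_tq(t)|t\rangle\langle t|\otimes\rho_{S'|t}$, with all $q(t)>0$. The channel measures $T$, applies an isometry $\mathcal N^t_{A\to B'E}$, and gives $B=TS'B'$ to the receiver. We call it *degradable* if, for each $t$, some channel maps the $B'$ output of $\mathcal N^t$ to its $E$ output.

Let $\Omega$ be the set of families $\omega=(\omega_t)$ of states on $A$ such that $\sum_tq(t)\operatorname{Tr}_{B'}\mathcal N^t(\omega_t)=\rho_0$. With input $\omega_t$ when $T=t$, define

$$
\begin{aligned}
r_1(\omega)&\triangleq H(A|T)+H(B'|T)-H(E|T),\\
r_2(\omega)&\triangleq H(T|E)+H(S'|T)+H(B'|T)-H(E|T).
\end{aligned}
$$

**Theorem 8.** *Suppose that this channel is degradable and that $\phi_0$ is not pure. Suppose also that either (i) $H(S'|T)\ge\log|A|$, or (ii) $T$ is constant and $H(S')>0$. Then*

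$$
\mathcal C_{\text{CSC-CSK}}=\mathcal R_{\text{CSC-CSK}}=\bigcup_{\omega\in\Omega}\{R,R_K\ge0:\ R\le r_1(\omega),\ \ R+R_K\le r_2(\omega)\}.
$$

The proof is in Appendix E.

## V. Conclusions and Open Problems

A quantum auxiliary enlarges both achievable regions of [1], by an unbounded amount on some channels. The new regions are optimal for the quantum channels of Theorems 5 and 8, under the metrics stated there.

The capacity regions of a general channel remain open. We have no bound on the dimension of $V$; the same question is open for the entanglement-assisted formula of [10]. Our encoder acts jointly on $\bar S^n$, so it does not apply to causal CSI.

## Appendix A: Proof of Lemma 1

Let $s=1\pm\alpha$ and $\beta\triangleq\frac{1-s}{2s}$. Fix $u$, and define operators from $VX$ to $X$ by

$$
\Gamma_i\triangleq\rho_X^\beta\,\langle v_{u,i}|\,\rho_{VX|u}^{1/2},\qquad \Gamma\triangleq\sum_iZ_i\Gamma_i .
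$$

Then $\Gamma\Gamma^\dagger=\rho_X^\beta\rho_{X|u,Z}\rho_X^\beta$, and

$$
\sum_i\Gamma_i\Gamma_i^\dagger=\rho_X^\beta\rho_{X|u}\rho_X^\beta,\qquad
\sum_i\Gamma_i^\dagger\Gamma_i=\rho_{VX|u}^{1/2}\big(\mathbb I_V\otimes\rho_X^{2\beta}\big)\rho_{VX|u}^{1/2}.
$$

For any operator $C$, the operators $CC^\dagger$ and $C^\dagger C$ have the same nonzero spectrum. Therefore

$$
\begin{aligned}
\operatorname{Tr}(\Gamma\Gamma^\dagger)^s&=\operatorname{Tr}(\Gamma^\dagger\Gamma)^s=Q_s(\rho_{X|u,Z}\|\rho_X),\\
\operatorname{Tr}\Big(\sum_i\Gamma_i\Gamma_i^\dagger\Big)^s&=Q_s(\rho_{X|u}\|\rho_X),\\
\operatorname{Tr}\Big(\sum_i\Gamma_i^\dagger\Gamma_i\Big)^s&=Q_s(\rho_{VX|u}\|\mathbb I_V\otimes\rho_X).
\end{aligned} \tag{12}
$$

Averaged over $(U,Z)$, these three quantities equal $Q_s(\rho_{WX}\|\rho_W\otimes\rho_X)$, $2^{(s-1)I_s(X)}$, and $2^{(s-1)G_s(X)}$, respectively.

For $s=1-\alpha$, the map $C\mapsto\operatorname{Tr}C^s$ is concave on positive operators, and $\mathbb E\,\Gamma^\dagger\Gamma=\sum_i\Gamma_i^\dagger\Gamma_i$. Jensen's inequality gives (5).

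For $s=1+\alpha$, let

$$
\Lambda_i\triangleq\begin{pmatrix}0&\Gamma_i\\ \Gamma_i^\dagger&0\end{pmatrix},\qquad \Lambda\triangleq\sum_iZ_i\Lambda_i,\qquad \Xi\triangleq\sum_i\Lambda_i^2,
$$

and let $g(x)\triangleq x|x|^{2\alpha}$. Since $2\alpha\le1$, for real $x\ne y$,

$$
\frac{g(x)-g(y)}{x-y}=(1+2\alpha)\int_0^1|tx+(1-t)y|^{2\alpha}dt\le|x|^{2\alpha}+|y|^{2\alpha}.
$$

Let $\Lambda,\Lambda'$ be Hermitian, with eigenpairs $(x_j,e_j)$ and $(y_k,f_k)$. Multiply the scalar inequality by $(x_j-y_k)^2|\langle e_j|f_k\rangle|^2$ and sum over $j,k$. This gives

$$
\operatorname{Tr}\big[(\Lambda-\Lambda')(g(\Lambda)-g(\Lambda'))\big]\le\operatorname{Tr}\big[(\Lambda-\Lambda')^2(|\Lambda|^{2\alpha}+|\Lambda'|^{2\alpha})\big]. \tag{13}
$$

Let $\Lambda^{(i)}\triangleq\Lambda-2Z_i\Lambda_i$ be the result of flipping the $i$th sign. Then

$$
\begin{aligned}
\mathbb E\operatorname{Tr}|\Lambda|^{2s}&=\sum_i\mathbb E\,Z_i\operatorname{Tr}[\Lambda_ig(\Lambda)]\\
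&\overset{(a)}=\frac14\sum_i\mathbb E\operatorname{Tr}\big[(\Lambda-\Lambda^{(i)})(g(\Lambda)-g(\Lambda^{(i)}))\big]\\
&\overset{(b)}\le2\,\mathbb E\operatorname{Tr}\big[\Xi|\Lambda|^{2\alpha}\big]\\
&\overset{(c)}\le2(\operatorname{Tr}\Xi^s)^{1/s}\big(\mathbb E\operatorname{Tr}|\Lambda|^{2s}\big)^{\alpha/s},
\end{aligned}
$$

where

- (a) holds because flipping $Z_i$ preserves the law of $Z$;
- (b) follows from (13), the identity $(\Lambda-\Lambda^{(i)})^2=4\Lambda_i^2$, and the same symmetry;
- (c) follows from the Hölder and Jensen inequalities.

Thus $\mathbb E\operatorname{Tr}|\Lambda|^{2s}\le2^s\operatorname{Tr}\Xi^s$. Now $\operatorname{Tr}|\Lambda|^{2s}$ is twice the first quantity in (12), and $\operatorname{Tr}\Xi^s$ is the sum of the other two. Averaging over $u$ gives (6). ∎

## Appendix B: The Need for Strict Inequalities

Let $S$ be trivial, and let $B=E=Y$ be the output of a binary symmetric channel with crossover probability in $(0,\frac12)$. Let $\phi_0$ be uniform. With $U=A$ uniform, (1) allows a positive $R$. We show that nevertheless $C_{\rm CC}=0$.

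Suppose that $R>0$ is achievable. We may take the decoder $f$ to be deterministic. Obtain $\tilde Y^n$ from $Y^n$ by flipping each bit independently with probability $\theta=n^{-3/4}$. Given the input, the laws of $\tilde Y^n$ and $Y^n$ have relative entropy $O(n\theta^2)\to0$. Hence $f(\tilde Y^n)=f(Y^n)=M$ with probability tending to one. By covertness, $\mathbb P\{f(\tilde Y^n)=f(Y^n)\}\to1$ also when $Y^n$ is exactly uniform.

Let $\mu_m\triangleq2^{-n}|f^{-1}(m)|$. For uniform $Y^n$, the small-set expansion theorem [32, Chapter 9] bounds the probability that both strings lie in $f^{-1}(m)$ by $\mu_m^{1/(1-\theta)}\le\mu_m^{1+\theta}$. By reliability and covertness, $(\mu_m)$ is $o(1)$-close to uniform in total variation. The indices with $\mu_m>2/|\mathcal M|$ therefore have total mass $o(1)$. It follows that

$$
\mathbb P\{f(\tilde Y^n)=f(Y^n)\}\le o(1)+(2/|\mathcal M|)^\theta\to0,
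$$

a contradiction. ∎

## Appendix C: Proof of Theorem 3

### A. The Channel

Choose an integer $k\ge2$ with $\log k\ge4r$, and a prime $d$ with

$$
\ln d>1+L(16k)^L. \tag{14}
$$

Let $|S|=k$, $|A|=d$, $\rho_S=\pi_S$, and $\phi_0=\pi_A$. Since $d$ is prime, $A$ has $d+1$ mutually unbiased bases [31]. Let $\mathcal T_{A\to Y}$ measure $A$ in a uniformly chosen one of them and output the basis and the result, so that $|Y|=d(d+1)$.

With probability $\frac34$, the receiver gets $SY$ and the warden gets an erasure flag. With probability $\frac14$, the warden gets $AS$ and the receiver gets an erasure flag.

### B. Evaluation of Our Region

Let $U$ be a bit with $\mathbb P\{U=1\}=\log k/\log d$. Let $V=V_1V_2$ and

$$
\rho_{VAS|0}=\Phi_{V_1S}\otimes|0\rangle\langle0|_{V_2}\otimes\pi_A,\qquad \rho_{VAS|1}=\Phi_{V_1S}\otimes\Phi_{V_2A}.
$$

Both states have marginal $\pi_A\otimes\pi_S$. So $\rho_{UVAS}$ is admissible, and $I(U;S)=I(U;B)=I(U;E)=0$. Also,

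$$
I(V\rangle SU)=\log k-\mathbb P\{U=1\}\log d=0.
$$

If the receiver gets $SY$, then $V_2$ is pure given $(U,Y)$, and the coherent information is $\log k$. If it gets an erasure, the coherent information is $-H(V|U)=-2\log k$. Hence

$$
I(V\rangle BU)=\tfrac34\log k-\tfrac12\log k=\tfrac14\log k\ge r,
$$

and all three bounds in (8) equal $\frac14\log k$.

### C. A Contraction Inequality

We claim that for every state $\rho_{QA}$, with $\rho_{QY}\triangleq\mathcal T(\rho_{QA})$,

$$
\log|Y|-H(Y|Q)\le\frac{|Q|}{\ln d-1}\big(\log d-H(A|Q)\big). \tag{15}
$$

We follow the method of Gao and Rouzé. For Hermitian $C$, let $\|C\|_\sigma^2\triangleq\int_0^\infty\operatorname{Tr}[C(\sigma+x)^{-1}C(\sigma+x)^{-1}]dx$. By [30, Lemma 2.2], states with $\rho\le c\sigma$ satisfy

$$
\frac{c\ln c-c+1}{(c-1)^2}\|\rho-\sigma\|_\sigma^2\le\mathbb D(\rho\|\sigma)\le\|\rho-\sigma\|_\sigma^2. \tag{16}
$$

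Restrict $Q$ to the support of $\rho_Q=\sum_i\lambda_i|i\rangle\langle i|$, and write

$$
C\triangleq\rho_{QA}-\rho_Q\otimes\pi_A=\sum_{i,j}|i\rangle\langle j|\otimes C_{ij}.
$$

Each $C_{ij}$ is traceless. The traceless operators that are diagonal in the $d+1$ bases form mutually orthogonal subspaces of dimension $d-1$, so they span all traceless operators. Consequently $\|\mathcal T(C_{ij})\|_2^2=\|C_{ij}\|_2^2/(d+1)^2$. With $\gamma_{ij}\triangleq\int_0^\infty(\lambda_i+x)^{-1}(\lambda_j+x)^{-1}dx$, we obtain

$$
\|\mathcal T(C)\|^2_{\rho_Q\otimes\pi_Y}=|Y|\sum_{i,j}\gamma_{ij}\|\mathcal T(C_{ij})\|_2^2=\frac{d}{d+1}\sum_{i,j}\gamma_{ij}\|C_{ij}\|_2^2=\frac{\|C\|^2_{\rho_Q\otimes\pi_A}}{d+1}.
$$

The positive operator $\rho_Q^{-1/2}\rho_{QA}\rho_Q^{-1/2}$ has trace at most $|Q|$. Hence $\rho_{QA}\le c\,\rho_Q\otimes\pi_A$ with $c=|Q|d$. The coefficient in (16) is at least $(\ln c-1)/c$. Using both sides of (16) and $\mathcal T(\pi_A)=\pi_Y$,

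$$
\mathbb D(\rho_{QY}\|\rho_Q\otimes\pi_Y)\le\frac{c}{(d+1)(\ln c-1)}\,\mathbb D(\rho_{QA}\|\rho_Q\otimes\pi_A),
$$

which implies (15).

### D. Evaluation of $\mathcal R^{\rm cl}_\ell$

Let $\ell\le L$, and let $\rho_{UA^\ell S^\ell}$ be admissible. With probability $4^{-\ell}$ the warden receives all of $A^\ell S^\ell$, and it knows when this happens. Admissibility therefore forces $\rho_{A^\ell S^\ell}$ to be maximally mixed. Writing $\chi\triangleq I(U;A^\ell S^\ell)$, we also have $I(U;E^\ell)\ge4^{-\ell}\chi$.

Let $Y_i$ be the result of applying $\mathcal T$ to $A_i$, and let $\eta\triangleq k^\ell/(\ln d-1)$. Then

$$
\begin{aligned}
I(U;Y_i|S^\ell Y^{i-1})&\le\log|Y|-H(Y_i|S^\ell Y^{i-1}U)\\
&\overset{(a)}\le\eta\big(\log d-H(A_i|S^\ell Y^{i-1}U)\big)\\
&\overset{(b)}=\eta\,I(U;A_i|S^\ell Y^{i-1})\le\eta\chi,
\end{aligned}
$$

where

- (a) is (15) with $Q=S^\ell$, applied for each value of the classical pair $(U,Y^{i-1})$;
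- (b) holds because $\rho_{A^\ell S^\ell}$ is maximally mixed.

The output $B^\ell$ is obtained from $S^\ell Y^\ell$ by independent erasures, and all positions are erased with probability $4^{-\ell}$. By the chain rule,

$$
I(U;B^\ell)\le(1-4^{-\ell})\big(I(U;S^\ell)+\ell\eta\chi\big). \tag{17}
$$

If some nonnegative pair satisfies (1) for this state, then $I(U;S^\ell)\le I(U;B^\ell)$ and $4^{-\ell}\chi\le I(U;E^\ell)\le I(U;B^\ell)$. Substituting both in (17) gives

$$
I(U;B^\ell)\le\ell\,16^\ell\eta\,I(U;B^\ell).
$$

By (14), $\ell\,16^\ell\eta<1$. Hence $I(U;B^\ell)=0$, and so $R=R_K=0$. ∎

## Appendix D: Converse Proof of Theorem 4

Let $B_0$ be the receiver's share of any pre-shared state.

**Lemma 4** (after [10, Section 5]). *For every code of length $n$, there is a state $\omega_{VAS}$ with $\omega_{AS}=\frac1n\sum_i\hat\rho_{A_iS_i}$ and*

$$
I(M;B_0B^n)\le n\big[I(V;B)_\omega-I(V;S)_\omega\big].
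$$

*Proof.* Let $h_i\triangleq H(MB_0B^iS_{i+1}^n)$, evaluated after the first $i$ channel uses. Let $V_i\triangleq MB_0B^{i-1}S_{i+1}^n$. The encoder acts on neither $B_0$ nor $S^n$, so $I(M;B_0)=0$ and $h_0=H(MB_0)+nH(S)$. Hence

$$
\begin{aligned}
I(M;B_0B^n)&\le I(MB_0;B^n)=H(B^n)-nH(S)+h_0-h_n\\
&\le\sum_i\big[H(B_i)-H(S_i)+h_{i-1}-h_i\big]\\
&=\sum_i\big[I(V_i;B_i)-I(V_i;S_i)\big],
\end{aligned}
$$

since $h_{i-1}=H(V_iS_i)$ and $h_i=H(V_iB_i)$.

Form $\omega$ by choosing $i$ uniformly, taking the state of $V_iA_iS_i$ just before the $i$th use, and setting $V=(V_i,i)$. All $S_i$ have the same marginal, so $I(V;S)$ is the average of $I(V_i;S_i)$. Also, $I(V;B)$ is at least the average of $I(V_i;B_i)$. ∎

Now take a sequence of reliable covert codes of message rate $R$, and let $\omega^{(n)}$ be the states given by Lemma 4. By Fano's inequality,

$$
R\le I(V;B)_{\omega^{(n)}}-I(V;S)_{\omega^{(n)}}+o(1). \tag{18}
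$$

We have $\omega^{(n)}_S=\rho_S$ and $\|\omega^{(n)}_E-\rho_0\|_1\le\delta_{\rm CC}$. Along a subsequence, $\omega_{AS}^{(n)}$ therefore converges to a state $\omega^*_{AS}$ that meets both admissibility constraints.

By Uhlmann's theorem, $\omega^*_{AS}$ has an extension to $VAS$ whose purified distance from $\omega^{(n)}_{VAS}$ is $P(\omega^{(n)}_{AS},\omega^*_{AS})=o(1)$. This extension is admissible. Since

$$
I(V;B)-I(V;S)=H(B)-H(B|V)-H(S)+H(S|V),
$$

the AFW inequality shows that passing to the extension changes (18) by $o(1)$, whatever the dimension of $V$. Hence $R\le C^*$. ∎

## Appendix E: Proof of Theorem 8

As in [20], dilate each degrading map to an isometry $B'\to\hat EB''$, where $\hat E$ simulates $E$. For fixed $t$, the quantity $H(B')-H(E)=H(B''|\hat E)$ is concave in the input and vanishes on pure inputs. It is therefore nonnegative. The same argument applies to any degradable isometry.

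### A. Achievability

Let $\omega\in\Omega$. Take $U=T$ and $V=V_1V_2$. Given $t$, use the product of a purification of $\omega_t$ on $V_1A$ and a purification of $\rho_{S'|t}$ on $V_2S'$. This state is admissible, with $I(U;B)=I(U;S)=H(T)$ and

$$
I(V\rangle BU)=H(S'|T)+H(B'|T)-H(E|T),\qquad I(V\rangle SU)=H(S'|T)-H(A|T).
$$

The second bound in (11) equals $r_2(\omega)$. The first equals

$$
H(B'|T)-H(E|T)+\min\{H(S'|T),H(A|T)\}.
$$

This is $r_1(\omega)$ in case (i), and $\min\{r_1(\omega),r_2(\omega)\}$ in case (ii).

If $H(A|T)>0$, both bounds are positive, so the closed polygon for $\omega$ lies in $\mathcal R_{\text{CSC-CSK}}$. For general $\omega$, the family $(1-\lambda)\omega_t+\lambda\phi_0$ lies in $\Omega$ and has $H(A|T)>0$, because $\phi_0$ is not pure. Letting $\lambda\to0$ completes the argument.

### B. Converse

Take a sequence of codes with $P_e\to0$ and $\delta_{\rm CSC}\to0$. Let $\omega^{(n)}_t$ be the state of $A$ given $T=t$ in the state of Lemma 4, and now write $\omega^{(n)}$ for this family. In that state,

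$$
I(V;B)-I(V;S)\le I(V;B'|S'T)\le I(VS';B'|T)\le r_1(\omega^{(n)}).
$$

The first step uses $I(V;S)\ge I(V;TS')$, with $T$ measured. The last holds because, given $t$, the system $VS'$ can be produced from a purification of $\omega^{(n)}_t$. By (18), $R\le r_1(\omega^{(n)})+o(1)$.

For the sum rate, let $\bar M\triangleq(M,K)$. Then

$$
\begin{aligned}
n(R+R_K)-o(n)&\overset{(a)}\le I(\bar M;B^n)-I(\bar M;E^n)\\
&=I(\bar M;T^n|E^n)+I(\bar M;S'^nB'^n|T^n)-I(\bar M;E^n|T^n)\\
&\overset{(b)}=I(\bar M;T^n|E^n)+I(\bar M;S'^nB''^n|\hat E^nT^n)\\
&\overset{(c)}\le H(T^n|E^n)+H(S'^nB''^n|\hat E^nT^n)\\
&\overset{(d)}\le\sum_i\big[H(T_i|E_i)+H(S'_i|T_i)+H(B''_i|\hat E_iT_i)\big]\\
&\overset{(e)}\le n\,r_2(\omega^{(n)}),
\end{aligned}
$$

where

- (a) follows since $H(\bar M|B^n)=o(n)$ by Fano's inequality, and $H(\bar M|E^n)\ge n(R+R_K)-o(n)$ by the AFW inequality;
- (b) follows since $\bar MT^n\hat E^n$ and $\bar MT^nE^n$ have the same state;
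- (c) uses $H(T^n|\bar ME^n)\ge0$, as $T^n$ is classical, and $H(S'^nB''^n|\hat E^nT^n\bar M)\ge0$, which is the nonnegativity above for the degradable isometry $\mathrm{id}_{S'^n}\otimes\mathcal N^{t_1}\otimes\dots\otimes\mathcal N^{t_n}$;
- (d) follows from strong subadditivity;
- (e) follows from the concavity of conditional entropy.

A subsequence of $\omega^{(n)}$ converges to a family $\omega$, which lies in $\Omega$ by covertness. Since $r_1$ and $r_2$ are continuous, $R\le r_1(\omega)$ and $R+R_K\le r_2(\omega)$. The union in Theorem 8 is closed because $\Omega$ is compact. ∎
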